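\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\e}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Counting sets whose sums have more entropy than their differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X,Y$ be independent and uniform on a finite set $A$. For what proportion of sets $A$ is $H(X+Y)>H(X-Y)$? Among the subsets of $\{1,\dots,n\}$ we show that the proportion is $\exp(-\Theta(\sqrt n))$, although a positive proportion of them have more sums than differences. We also find the limit law of $n[H(X-Y)-H(X+Y)]$ for a uniformly chosen subset. Among the subsets of $\mZ/n\mZ$ the proportion is $\exp(-(c_n+o(1))n^{3/4})$, where $c_n$ is given by an extremal problem and lies between $0.764$ and $0.949$ for $n\ge13$. When $4$ divides $n$ we prove that $c_n=(\frac92-6\log 2)^{1/4}$, and that almost all such sets have a specific bias modulo $4$, of order $n^{-1/8}$.
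\end{abstract}

\section{Introduction}

The Shannon entropy of a random variable $X$ with finitely many values is
$$
H(X)=-\sum_x\mP(X=x)\log\mP(X=x),
$$
with natural logarithms throughout. A finite subset $A$ of an abelian group thus offers two ways of comparing addition with subtraction. One may compare the cardinalities of
$$
A+A=\{a+b:a,b\in A\}\quad\text{and}\quad A-A=\{a-b:a,b\in A\},
$$
and $A$ is called an MSTD (more sums than differences) set if the first is larger. Alternatively, one may take $X,Y$ independent and uniform on $A$ and look at the sign of
$$
\Delta(A)=H(X+Y)-H(X-Y).
$$
We call $A$ an \emph{entropy-MSTD set} if $\Delta(A)>0$, and we put $\Delta(\emptyset)=0$.

Since the work of Ruzsa \cite{Ruz} and Tao \cite{Tao}, many theorems on sumsets have acquired entropy counterparts, and the comparison of sums with differences has so far followed this pattern. Lapidoth and Pete \cite{LP} showed that $H(X-Y)-H(X+Y)$ is unbounded above for i.i.d.\ integer random variables. Abbe, Li and Madiman \cite{ALM} showed that it takes every real value. They also proved that it is never negative on $\mZ/3\mZ$, and they exhibited three entropy-MSTD sets, two of which are MSTD.

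On the cardinality side, the frequency of the phenomenon is well understood. Martin and O'Bryant \cite{MO} discovered that a positive proportion of the subsets of $[n]=\{1,\dots,n\}$ are MSTD, and Zhao \cite{Zha11} proved that this proportion converges. Zhao \cite{Zha10} also showed that the number of MSTD subsets of $\mZ/n\mZ$ is asymptotic to $3^{n/2}$ for even $n$ and to $\frac n2(\frac{1+\sqrt5}{2})^n$ for odd $n$, so that there the proportion is exponentially small. Other models of random sets are treated in \cite{HM,HDM}. The counting problem for MSTD sets is mentioned in \cite{ALM} and set aside, and we know of no earlier estimate for its entropy version.

This note asks how many entropy-MSTD sets there are. The answer differs from the one for cardinalities in both settings, and in opposite directions. For a uniformly chosen subset $A$ we prove that
\begin{align*}
\mP(\Delta(A)>0)&=\exp\big(-\Theta(\sqrt n)\big) &&\text{in } [n],\\
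\mP(\Delta(A)>0)&=\exp\big(-(c_n+o(1))\,n^{3/4}\big) &&\text{in } \mZ/n\mZ.
\end{align*}
The constant $c_n$ is defined by a finite-dimensional extremal problem and depends on the arithmetic of $n$. It equals $(\frac92-6\log2)^{1/4}=0.764\ldots$ when $4\mid n$, it exceeds $0.787$ for odd $n\ge13$, and it is below $0.949$ for all $n\ge 13$. Consequently, almost no MSTD subset of a long interval is entropy-MSTD, and almost no entropy-MSTD subset of a large cyclic group is MSTD.

The exponents have the following explanation. In both settings a typical set has $\Delta(A)$ negative and of order $1/n$. In a cyclic group, a periodic bias of amplitude $\delta$ has probability $\exp(-\Theta(\delta^2n))$. Its effect on $\Delta$ vanishes at order $\delta^4$ and cannot be positive at order $\delta^6$, so one needs $\delta^8\asymp1/n$. In an interval it is cheaper to impose a strong bias on the first and last $k$ points. This has probability $\exp(-\Theta(k))$ and can raise $\Delta$ by about $k^2/n^2$. Most of the work lies in showing that no other deviation is cheaper.

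The note has two parts. Section~\ref{sec:cyclic} treats cyclic groups. It starts with an example on $\mZ/4\mZ$ and ends by showing that, when $4\mid n$, almost every entropy-MSTD set carries a faint copy of this example. Section~\ref{sec:int} treats the integers, where we obtain the count together with the limit law of $n\Delta(A)$.

\section{Counting in cyclic groups}\label{sec:cyclic}

\subsection{A basic example}

For a function $g$ on $\mZ/n\mZ$, write $\int g=\frac1n\sum_xg(x)$ and $\widehat g(\xi)=\int g(x)e^{-2\pi\mathrm{i}\xi x/n}$. For real $g$, set
$$
s_g(x)=\frac1n\sum_yg(y)g(x-y),\qquad d_g(x)=\frac1n\sum_yg(y)g(x+y),
$$
so that $\widehat{s_g}=\widehat g^{\,2}$ and $\widehat{d_g}=|\widehat g|^2$. Let
$$
\phi(t)=(1+t)\log(1+t)-t,\qquad t\ge-1.
$$
We have $0\le\phi(t)\le t^2$, and $\phi(t)=\sum_{k\ge2}\frac{(-t)^k}{k(k-1)}$ for $|t|\le1$. If $X,Y$ are i.i.d.\ with mass function $(1+g)/n$, then
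\begin{equation}\label{eq:gap}
H(X+Y)-H(X-Y)=\int\phi(d_g)-\int\phi(s_g).
\end{equation}

Take $n=4$ and $\omega(x)=\cos(\frac{\pi x}2+\frac\pi8)$. Then $d_\omega(x)=\frac12\cos\frac{\pi x}2$ and $s_\omega(x)=\frac12\cos(\frac{\pi x}2+\frac\pi4)$. Odd moments vanish, so for $0\le\tau\le1$,
\begin{equation}\label{eq:four}
\int\phi(\tau d_\omega)-\int\phi(\tau s_\omega)=\sum_{j\ge1}\frac{(\tau/2)^{2j}}{2j(2j-1)}\Big(\frac12-\frac1{2^j}\Big)\ge\frac{\tau^4}{768}.
\end{equation}

\begin{remark}
Remark 3 of \cite{ALM} asks for the smallest order of a cyclic group carrying i.i.d.\ variables with $H(X+Y)>H(X-Y)$, and gives the upper bound $12$. By \eqref{eq:four} with $\tau=1$ and the theorem of \cite{ALM} on $\mZ/3\mZ$, the answer is $4$.
\end{remark}

\subsection{An extremal problem}

Expanding \eqref{eq:gap} leads to the quantities
\begin{equation}\label{eq:Mk}
M_k(g)=\int d_g^k-\int s_g^k=\sum_{\xi_1+\dots+\xi_k=0}\Big(\prod_i|\widehat g(\xi_i)|^2-\mathrm{Re}\prod_i\widehat g(\xi_i)^2\Big).
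\end{equation}
Every term on the right is nonnegative, as in the majorant argument of Hardy and Littlewood \cite{HL}. Also $M_2=0$, which is the identity used in \cite{ALM} for $\mZ/3\mZ$. Let $\cB_n$ be the set of real $g$ on $\mZ/n\mZ$ with $\int g=0$ and $\int g^2\le1$, and define
$$
K_n=\max\{M_4(g):g\in\cB_n,\ M_3(g)=0\}.
$$

\begin{lemma}\label{lem:K}
We have $K_n\le\frac14$, with equality if $4\mid n$. Moreover, $K_n\le\frac29$ for odd $n$, and $K_n\ge\frac{27}{256}$ for $n\ge13$.
\end{lemma}

\begin{proof}
Let $g\in\cB_n$ and $\sigma=\int d_g^2=\int s_g^2$. Since $|d_g|\le1$,
\begin{equation}\label{eq:sigma}
\int d_g^4\le\sigma,\qquad\int s_g^4\ge\sigma^2,\qquad M_4(g)\le\sigma-\sigma^2\le\tfrac14.
\end{equation}
If $4\mid n$, then $g=\sqrt2\,\omega$ has $M_3=0$ and $M_4=\frac14$.

Let $n$ be odd. By homogeneity we may assume $\int g^2=1$. Then $d_g$ is a convex combination of the functions $\cos(2\pi\xi x/n)$, so $1+d_g(2x)\ge2d_g(x)^2$. Squaring and averaging gives $1+\sigma\ge4\int d_g^4$. Hence $M_4(g)\le\min\{\sigma,\frac{1+\sigma}4\}-\sigma^2\le\frac29$.

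Finally, put $\theta=2\pi x/n$ and $g=\sqrt{3/2}\cos\theta+\sqrt{1/2}\sin3\theta$. Then $d_g$ and $s_g$ are $\frac34\cos\theta\pm\frac14\cos3\theta$. For $n\ge13$ their first four moments are the same as on the circle, which gives $M_3=0$ and $M_4=(\frac34)^3\cdot\frac14$.
\end{proof}

For $g\in\cB_n$ and $\gamma>0$, let $g^\gamma$ be obtained by deleting the Fourier coefficients with $|\widehat g(\xi)|^2<\gamma$. At most $1/\gamma$ coefficients remain, and \eqref{eq:Mk} gives
\begin{equation}\label{eq:trunc}
0\le M_3(g^\gamma)\le M_3(g),\qquad M_4(g^\gamma)\ge M_4(g)-8\gamma.
\end{equation}
This allows us to relax the constraint $M_3=0$ uniformly in $n$.

\begin{lemma}\label{lem:stable}
For each $\e>0$ there is $\delta>0$ such that, for all $n$, every $g\in\cB_n$ with $M_3(g)\le\delta$ satisfies $M_4(g)\le K_n+\e$.
\end{lemma}

\begin{proof}
Suppose that $g_j\in\cB_{n_j}$ satisfy $M_3(g_j)\to0$ and $M_4(g_j)>K_{n_j}+\e$. Let $\gamma=\e/16$, and list the frequencies of $g_j^\gamma$. After passing to a subsequence, the lists have the same length, the same pairs, triples and quadruples of positions sum to zero, and the vectors of coefficients converge. Placing the limiting coefficients on the $j$th list gives a function in $\cB_{n_j}$ with $M_3=0$ and $M_4=\lim_iM_4(g_i^\gamma)$. This limit is therefore at most $K_{n_j}$ for every $j$. By \eqref{eq:trunc}, $M_4(g_j)\le K_{n_j}+\e/2+o(1)$, a contradiction.
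\end{proof}

\subsection{The proportion of entropy-MSTD sets}

Encode $A\subset\mZ/n\mZ$ by $u=2\cdot1_A-1$. As is usual in additive combinatorics, we separate the large spectrum: let $g_A$ be the projection of $u$ onto the frequencies $\xi\ne0$ with $|\widehat u(\xi)|^2>n^{-9/10}$. Call $A$ \emph{regular} if $|\widehat u(0)|$, $\max_x|s_u(x)|$ and $\max_{x\ne0}|d_u(x)|$ are all at most $n^{-1/9}$. Put
$$
\kappa=\tfrac32-2\log2=0.1137\ldots
$$
The next two lemmas hold uniformly for $t$ in compact subsets of $(0,\infty)$.

\begin{lemma}\label{lem:tail}
A uniformly chosen $A$ fails to be regular with probability at most $\exp(-\Omega(n^{7/9}))$, and
$$
\mP\Big(\int g_A^2>tn^{-1/4}\Big)\le\exp\big(-(t/2+o(1))n^{3/4}\big).
$$
\end{lemma}

\begin{proof}
The variables $\widehat u(0)$, $s_u(x)$ and, for $x\neq0$, $d_u(x)$ have mean $O(1/n)$. Each changes by at most $4/n$ when one value of $u$ is flipped. So the first claim follows from the bounded differences inequality \cite{McD}.

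If $\int g_A^2>tn^{-1/4}$, then some symmetric set of $r\le tn^{13/20}+2$ frequencies has $\int(\Pi u)^2>tn^{-1/4}$, where $\Pi$ is the associated projection. There are $\exp(o(n^{3/4}))$ such sets. For each of them, a standard Gaussian vector $G$ and $0<\lambda<\frac12$, we have
$$
\mE e^{\lambda\sum_x(\Pi u)(x)^2}=\mE e^{\sqrt{2\lambda}\sum_xu(x)(\Pi G)(x)}\le\mE e^{\lambda\sum_x(\Pi G)(x)^2}=(1-2\lambda)^{-r/2}.
$$
Apply Markov's inequality with $\lambda=\frac12-\frac1n$, and take a union bound.
\end{proof}

\begin{lemma}\label{lem:expand}
Uniformly over regular sets $A$ with $\int g_A^2\le tn^{-1/4}$,
$$
\Delta(A)=-\frac{\kappa+o(1)}n-\frac{1+o(1)}6M_3(g_A)+\frac1{12}M_4(g_A).
$$
\end{lemma}

\begin{proof}
Let $\rho=(1+\widehat u(0))^{-2}=1+o(1)$. The mass functions of $X+Y$ and $X-Y$ are $(1+s)/n$ and $(1+d)/n$, where $s=\rho(s_u-\widehat u(0)^2)$ and $d=\rho(d_u-\widehat u(0)^2)$. Let $d'$ be $d$ with the value $d(0)=1+o(1)$ replaced by $0$. Put $\psi(z)=\phi(z)-z^2/2$. Since $\int s^2=\int d^2$ and $\psi(1)=-\kappa$,
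\begin{equation}\label{eq:psi}
\Delta(A)=-\frac{\kappa+o(1)}n+\int\psi(d')-\int\psi(s).
\end{equation}
Write either of $s,d'$ as $p+r$, with $p=\rho s_{g_A}$ or $p=\rho d_{g_A}$ respectively. Passing from $d$ to $d'$ changes each Fourier coefficient by $O(1/n)$, and $\sum|\widehat u|^2=1$. So in both cases
\begin{gather*}
\max|p|\le\sum|\widehat p|=O(n^{-1/4}),\qquad\max|r|=O(n^{-1/9}),\\
\max|\widehat r|=O(n^{-9/10}),\qquad\int r^2=O(n^{-9/10}).
\end{gather*}
For $j\ge1$ we get $|\int p^jr|\le(\sum|\widehat p|)^j\max|\widehat r|=o(1/n)$. For $i\ge2$ and $i+j\ge3$ we get $\int p^jr^i=O(n^{-1/9-9/10})=o(1/n)$. Hence
$$
\int(p+r)^k=\int p^k+o(1/n),\qquad k=3,4.
$$
In particular $\int(p+r)^4=O(1/n)$, and so $\int|p+r|^5=o(1/n)$. Now insert $\psi(z)=-z^3/6+z^4/12+O(|z|^5)$ into \eqref{eq:psi}. The factor $\rho^4$ in front of $M_4(g_A)=O(1/n)$ may be dropped.
\end{proof}

\begin{thm}\label{thm:cyclic}
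As $n\to\infty$, the proportion of subsets of $\mZ/n\mZ$ that are entropy-MSTD is
$$
\exp\big(-(c_n+o(1))n^{3/4}\big),\qquad c_n=\Big(\frac{3\kappa}{4K_n}\Big)^{1/4}.
$$
In particular, $c_n=(\frac92-6\log2)^{1/4}$ when $4\mid n$.
\end{thm}

\begin{proof}
Let $t_n=2c_n$, so that $t_n^4K_n=12\kappa$. By Lemma~\ref{lem:K}, the numbers $t_n$ with $n\ge13$ lie in a compact subset of $(0,\infty)$. Fix $0<\e<1$.

For the upper bound, let $t=(1-\e)t_n$. Suppose that $A$ is regular, that $\int g_A^2\le tn^{-1/4}$ and that $\Delta(A)>0$. Then $g=(tn^{-1/4})^{-1/2}g_A$ lies in $\cB_n$. As $M_k$ is homogeneous of degree $2k$, Lemma~\ref{lem:expand} gives
\begin{equation}\label{eq:forced}
M_3(g)=O(n^{-1/4}),\qquad t^4M_4(g)\ge12\kappa-o(1).
\end{equation}
For large $n$ this contradicts Lemma~\ref{lem:stable}. So every entropy-MSTD set is irregular or has $\int g_A^2>tn^{-1/4}$, and Lemma~\ref{lem:tail} bounds their proportion by $\exp(-((1-\e)c_n+o(1))n^{3/4})$.

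For the lower bound, let $t=(1+\e)t_n$. Truncating a maximizer as in \eqref{eq:trunc}, with $\gamma$ depending only on $\e$, we find $g\in\cB_n$ with $M_3(g)=0$ and $M_4(g)\ge K_n/(1+\e)$ whose nonzero Fourier coefficients satisfy $|\widehat g|^2\ge\gamma$. Let $h=(tn^{-1/4})^{1/2}g$, so that $\max|h|=O(n^{-1/8})$. Let $\mP'$ be the law under which the signs $u(x)$ are independent with means $h(x)$.

Under $\mP'$ the variables in the definition of regularity have mean $O(n^{-1/4})$. By the bounded differences inequality, with $\mP'$-probability $1-o(1)$ the set $A$ is regular and $\max|\widehat u-\widehat h|=O(\sqrt{\log n/n})$. In that case $g_A$ has the same $O(1)$ frequencies as $h$, and
$$
M_k(g_A)-M_k(h)=O\big(n^{-5/8}\sqrt{\log n/n}\big)=o(1/n),\qquad k=3,4.
$$
Lemma~\ref{lem:expand} then gives $n\Delta(A)\ge(1+\e)^3\kappa-\kappa-o(1)>0$. Thus $\mP'(\Delta>0)\to1$. The relative entropy of $\mP'$ with respect to the uniform law $\mP$ is
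$$
D(\mP'\|\mP)=\sum_x\big(\tfrac12h(x)^2+O(h(x)^4)\big)\le\big((1+\e)c_n+o(1)\big)n^{3/4}.
$$
By data processing, $-\log\mP(\Delta>0)\le(D(\mP'\|\mP)+\log2)/\mP'(\Delta>0)$. Since $\e$ is arbitrary, the theorem follows.
\end{proof}

\begin{corol}
Let $n\to\infty$ through multiples of $4$. For all but a vanishing proportion of the entropy-MSTD sets $A\subset\mZ/n\mZ$, there is an odd multiple $\theta$ of $\pi/8$ such that, for $j=0,1,2,3$,
$$
\frac{|\{x\in A:x\equiv j\bmod4\}|}{|A|}=\frac14\Big(1+\Big(\frac{768\kappa}n\Big)^{1/8}\Big[\cos\Big(\frac{\pi j}2+\theta\Big)+o(1)\Big]\Big).
$$
\end{corol}

\begin{proof}
By Theorem~\ref{thm:cyclic} and Lemma~\ref{lem:tail}, almost all these sets are regular and have $\int g_A^2\le tn^{-1/4}$, for a suitable $t=(48\kappa)^{1/4}+o(1)$. As in \eqref{eq:forced}, the function $g=(tn^{-1/4})^{-1/2}g_A\in\cB_n$ has $M_4(g)\ge\frac14-o(1)$. By \eqref{eq:sigma},
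$$
\int d_g^2\to\tfrac12,\qquad\int d_g^4\to\tfrac12,\qquad\int s_g^4\to\tfrac14.
$$
Let $a$ and $b$ be the Fourier transforms of $d_g$ and $d_g^2$. Both are nonnegative and even, with total mass at most $1$. We have $b(0)\to\frac12$ and $\sum b^2\to\frac12$, so $b(\xi)\ge\frac12-o(1)$ for some $\xi\ne0$. Evenness forces $\xi=n/2$. Therefore
$$
\sum_\zeta\big(a(\zeta)-a(\zeta+\tfrac n2)\big)^2=2b(0)-2b(\tfrac n2)\to0.
$$
Since $\max a\ge\sum a^2\to\frac12$, two points $\zeta,\zeta+\frac n2$ each carry mass $\frac12-o(1)$ of $a$. This pair is closed under negation and avoids $0$, so it is $\{\pm\frac n4\}$.

It follows that $g=\sqrt2\cos(\frac{\pi x}2+\theta)+o(1)$ in $L^2$ for some $\theta$. Then $\int s_g^4=(3+\cos8\theta)/8+o(1)$, so $\cos8\theta\to-1$. Fourier inversion on the frequencies $0,\pm\frac n4,\frac n2$ gives the formula, because $\sqrt{2t}\to(768\kappa)^{1/8}$.
\end{proof}

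\section{Counting in the integers}\label{sec:int}

\subsection{A construction near the endpoints}

In this section sequences are indexed by $y\in[n]$. The notations $\lesssim$ and $O(\cdot)$ hide absolute constants, and $n$ is large in terms of any fixed parameters. Write
$$
\tilde w(y)=w(n+1-y),\qquad(v\star w)(y)=\sum_{x=1}^yv(x)w(y+1-x).
$$
The product $\star$ is commutative and associative. The partial sums of sequences $p,q,v,w$ are denoted by the corresponding capitals, so that $W=1\star w$. Put
$$
\|w\|_2^2=\sum_yw(y)^2,\qquad\langle v,w\rangle=\sum_y\frac{v(y)w(y)}y,\qquad\|w\|_*^2=\langle w,w\rangle.
$$
Hardy's inequality and the Cauchy--Schwarz inequality give, respectively,
\begin{equation}\label{eq:hardy}
\|W/y\|_2\le2\|w\|_2,\qquad\|v\star w\|_*\le\|v\|_2\|w\|_2.
\end{equation}

For $A\subset[n]$ let $u=2\cdot1_A-1$ and $f=1+u$. Let $p=(u+\tilde u)/2$ and $q=(u-\tilde u)/2$ be the even and odd parts of $u$, and set
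$$
R_0=f\star\tilde f,\qquad R_1=f\star f,\qquad R_2=\tilde f\star\tilde f.
$$
At $y$, these are four times the number of representations of the difference $\pm(n-y)$, of the sum $y+1$, and of the sum $2n+1-y$. Let $\sum'$ denote a sum over $[n]$ in which the term $y=n$ has weight $\frac12$. Then
$$
F:=4|A|^2\Delta(A)={\sum}'\big(2R_0\log R_0-R_1\log R_1-R_2\log R_2\big).
$$
We have $2R_0-R_1-R_2=-4\,q\star q$. Counting all pairs in $A\times A$ in two ways shows that $\sum'q\star q=0$. Since $R\log R=R\log y+R-y+y\phi(R/y-1)$, it follows that
\begin{equation}\label{eq:F}
F=4J(q)+{\sum}'y\Big[2\phi\Big(\frac{R_0}y-1\Big)-\phi\Big(\frac{R_1}y-1\Big)-\phi\Big(\frac{R_2}y-1\Big)\Big],
\end{equation}
where, the second form coming from summation by parts,
\begin{equation}\label{eq:J}
J(w)=\sum_{y<n}(w\star w)(y)\log\frac ny=\sum_{y<n}(w\star W)(y)\log\Big(1+\frac1y\Big).
\end{equation}

The idea of prescribing a set only near its endpoints comes from \cite{MO}. There a bounded number of points is enough, whereas we use about $\sqrt n$ of them.

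\begin{prop}\label{prop:lower}
For an absolute constant $C$ and all large $n$, at least a proportion $e^{-C\sqrt n}$ of the subsets of $[n]$ are entropy-MSTD.
\end{prop}

\begin{proof}
Let $k=4\lceil L\sqrt n\rceil$, where $L$ is a large constant. Put $h(x)=\omega(x)$ if $x\le k$ or $x>n-k$, and $h(x)=0$ otherwise. In this proof the signs $u(x)$ are independent with means $h(x)$. We estimate $\mE F$.

The sequence $w=\mE q$ has at most $2k$ nonzero terms and bounded partial sums, so $J(w)=O(k\log n)$. For $y<n$ we have $\mE(q\star q)=w\star w+O(1)$. Since $\sum_y\log(n/y)\le n$, it follows that $\mE J(q)=O(n)$.

Next we replace each $R_j$ in \eqref{eq:F} by its mean. For $R_0$ we use Jensen's inequality. For $j=1,2$ we use
$$
\phi(t)\le\phi(t_0)+\phi'(t_0)(t-t_0)+\frac{(t-t_0)^2}{1+t_0},
$$
together with $\mE R_j\ge(1-\cos\frac\pi8)^2y$ and $\operatorname{Var}R_j\lesssim y$. The total loss is at most $\sum_{j=1,2}\sum_y\operatorname{Var}R_j/\mE R_j=O(n)$.

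For $y\le2k$ put $\tau_y=\min\{y,2k-y\}/y$. As $\omega$ has period $4$ and mean $0$, the values of $\mE R_j/y-1$ for $j=0,1,2$ are
$$
\tau_yd_\omega(n-y),\qquad\tau_ys_\omega(y+1),\qquad\tau_ys_\omega(2n+1-y),
$$
up to errors $O(1/y)$. Divide $[2k]$ into blocks of four consecutive integers, and freeze the factors $y$ and $\tau_y$ on each block. These approximations cost $O(1)$ per term. By \eqref{eq:four}, the range $y\le2k$ contributes at least $\sum_{y\le k}2y/768-O(k)$.

For $y>2k$ we discard the nonnegative terms with $j=0$. For $j=1,2$, the difference $\mE R_j-y$ is $O(1)$ if $y\le n-k$ and $O(k)$ otherwise. As $\phi(t)\le t^2$, these terms cost $O(\log n+k^3/n)=o(n)$.

Altogether $\mE F\ge k^2/768-O(n)\ge n$ for a suitable $L$. Since $F\le4n^2\log(2n)$, the event $F>0$ has probability at least $1/(4n\log(2n))$. Our law has density at most $2^{2k}$ with respect to the uniform law, which completes the proof.
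\end{proof}

\subsection{A quadratic form and inequalities of Hardy type}

The upper bound depends on the sign of the quadratic part of $F$. Define
$$
\cD(W)=\sum_{x+y\le n}\frac{(W(x)-W(y))^2}{(x+y)^2},\qquad
\cE(W)=W(1)^2+\sum_{x<y\le n}\frac{(W(x)-W(y))^2}{y^2}.
$$

\begin{lemma}\label{lem:quad}
If $\tilde q=-q$ and $|q|\le1$, then
$$
J(q)-\|Q\|_*^2=-\tfrac12\cD(Q)+O(\|Q/y\|_2^2),\qquad\cE(Q)\lesssim\cD(Q)+1.
$$
\end{lemma}

\begin{proof}
Oddness gives $Q(n)=0$ and $Q(n-x)=Q(x)$. Let $l(y)=\log(1+1/y)$ for $y<n$, and let $l(n)=0$. Another summation by parts in \eqref{eq:J} gives
$$
J(q)=\sum_{y<n}(Q\star Q)(y)\big(l(y)-l(y+1)\big),
$$
and
$$
(Q\star Q)(y)=\sum_{x\le y}Q(x)^2-\frac12\sum_{x+x'=y+1}(Q(x)-Q(x'))^2.
$$
The first sum contributes $\sum_xQ(x)^2l(x)=\|Q\|_*^2+O(\|Q/y\|_2^2)$. The second sum vanishes for $y=n-1$, and for smaller $y$ its coefficient $l(y)-l(y+1)$ is $(y+1)^{-2}+O((y+1)^{-4})$. This proves the first claim.

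The terms of $\cE(Q)$ with $x+y\le n$ are at most four times the corresponding terms of $\cD(Q)$. The same holds when $x+y>n$ and $y<n$, after replacing $(x,y)$ by $(n-x,n-y)$. The terms with $y=n$ sum to at most twice those with $y=n-1$, plus $2/n$.
\end{proof}

The form $\cD$ vanishes on constants, which reflects the translation invariance of $\Delta$. It controls $\|Q\|_*$ only with a logarithmic loss, and the next lemma keeps that loss out of the main error terms.

\begin{lemma}\label{lem:hardy}
For all real sequences $v,w$:
\begin{enumerate}
\item[(a)] $\|W\|_*\lesssim\cE(W)^{1/2}\log n$;
\item[(b)] $\|W^2/y\|_2+\|(w\star W)/y\|_2\lesssim\|w\|_2\,\cE(W)^{1/2}$;
\item[(c)] $|\langle v\star w,W\rangle|\lesssim\|v\|_2\|w\|_2\,\cE(W)^{1/2}+n^{-1/2}\|v\|_2\|W\|_*^2$;
\item[(d)] $\big|\sum_yv(y)\big(W(y)/y-W(n)/n\big)\big|\le3\|V/y\|_2\|w\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\cE=\cE(W)$ and
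$$
\overline W(y)=\frac1y\sum_{x\le y}W(x),\qquad Z=W-\overline W,\qquad S(y)=\Big(\sum_{x\le y}(W(x)-W(y))^2\Big)^{1/2}.
$$
Then $\|Z\|_*^2\le\|S/y\|_2^2\le\cE$. Also $\overline W(y+1)-\overline W(y)=Z(y+1)/y$, so
\begin{equation}\label{eq:Wbar}
|\overline W(y)|\le|W(1)|+2\sum_{x\le y}|Z(x)|/x.
\end{equation}
By Cauchy--Schwarz, $\overline W(y)^2\lesssim\cE\log n$, and (a) follows.

Both $|\overline W(y)|$ and $|Z(y)|$ are at most $\sum_{x\le y}|w(x)|\le\sqrt y\,\|w\|_2$. Hence $\sum Z^4/y^2\le\|w\|_2^2\cE$. By H\"older's inequality,
$$
\Big(\sum_{x\le y}\frac{|Z(x)|}x\Big)^4\le\Big(\sum_{x\le y}x^{-5/6}\Big)^3\sum_{x\le y}\frac{Z(x)^4}{x^{3/2}}\lesssim\sqrt y\sum_{x\le y}\frac{Z(x)^4}{x^{3/2}}.
$$
Dividing by $y^2$, summing over $y$ and using \eqref{eq:Wbar}, we obtain
\begin{equation}\label{eq:fourth}
\sum_y\big(W^4+\overline W^4+Z^4\big)/y^2\lesssim\|w\|_2^2\,\cE.
\end{equation}
Moreover,
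\begin{equation}\label{eq:vW}
|(v\star W)(y)-V(y)W(y)|=\Big|\sum_{x\le y}v(x)\big(W(y+1-x)-W(y)\big)\Big|\le\|v\|_2S(y).
\end{equation}
Part (b) follows from \eqref{eq:fourth} and the case $v=w$ of \eqref{eq:vW}.

For (c), we have $|\langle v\star w,Z\rangle|\le\|v\|_2\|w\|_2\cE^{1/2}$ by \eqref{eq:hardy}. Put $T(y)=\overline W(y)-Z(y+1)$ for $y<n$, and $T(n)=0$. Summation by parts gives
$$
\langle v\star w,\overline W\rangle=\frac{(v\star W)(n)\overline W(n)}n+\sum_{y<n}\frac{(v\star W)(y)T(y)}{y(y+1)}.
$$
The first term is at most $n^{-3/2}\|v\|_2\|W\|_2^2\le n^{-1/2}\|v\|_2\|W\|_*^2$ in absolute value. By \eqref{eq:vW}, the second is at most
$$
\|V/y\|_2\|WT/y\|_2+\|v\|_2\|S/y\|_2\|T/y\|_2.
$$
Here $\|WT/y\|_2\lesssim\|w\|_2\cE^{1/2}$ by \eqref{eq:fourth}, while $\|V/y\|_2\lesssim\|v\|_2$ and $\|T/y\|_2\lesssim\|w\|_2$ by Hardy's inequality. This proves (c).

The sum in (d) equals $\sum_{y<n}\frac{V(y)}y\big(\frac{W(y+1)}{y+1}-w(y+1)\big)$, so (d) follows from Cauchy--Schwarz and Hardy's inequality.
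\end{proof}

\subsection{Concentration estimates}

For a sequence $z$, let
$$
\Lambda(z)=\max_{I,\theta}\ |I|^{-1/2}\Big|\sum_{x\in I}z(x)e^{\mathrm{i}x\theta}\Big|,
$$
where $I$ runs over the subintervals of $[n]$ and $\theta$ over $\mR$. Applying Parseval's identity to the restrictions of $z$ and $w$ to $[k]$ gives $\sum_{y\le k}(z\star w)^2\le k\Lambda(z)^2\sum_{y\le k}w^2$. Summing over dyadic ranges, we get
\begin{equation}\label{eq:conv}
\|z\star w\|_*\lesssim\Lambda(z)\|w\|_2\sqrt{\log n},\qquad\|(z\star w)/y\|_2\lesssim\Lambda(z)\|w\|_*.
\end{equation}

From now on $u$ is uniform on $\{-1,1\}^n$. We use two theorems of Talagrand. The first \cite{Tal88} states that if $\cC\subset\mR^n$ is convex and $\mP(u\in\cC)\ge\frac12$, then the Euclidean distance to $\cC$ satisfies
\begin{equation}\label{eq:T1}
\mP(\operatorname{dist}(u,\cC)>r)\le2e^{-r^2/16}.
\end{equation}
The second \cite[Theorem 1.2]{Tal96} concerns a symmetric bilinear map $\Gamma$ from $\mR^n\times\mR^n$ to a Banach space, with $\Gamma(e_x,e_x)=0$ for each standard basis vector $e_x$. Let
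$$
a=\sup_{\|v\|_2,\|w\|_2\le1}\|\Gamma(v,w)\|,\qquad b=\mE\sup_{\|w\|_2\le1}\|\Gamma(u,w)\|,
$$
and let $\mu$ be a median of $\|\Gamma(u,u)\|$. Then, with absolute constants $C,c>0$,
\begin{equation}\label{eq:T2}
\mP\big(\big|\|\Gamma(u,u)\|-\mu\big|\ge r\big)\le C\exp\big(-c\min\{r/a,\,r^2/b^2\}\big).
\end{equation}

Set $B_0=u\star\tilde u$, $B_1=u\star u$ and $B_2=\tilde u\star\tilde u$.

\begin{lemma}\label{lem:good}
Fix $0<\eta<1$, and let $m=\eta\sqrt n$ and $\ell=\lceil n^{2/3}\rceil$. For an absolute $c>0$ and all large $n$, the following hold with probability at least $1-e^{-cm}$.
\begin{enumerate}
\item[(i)] We can write $u=u_0+u_1$, where $\|u_1\|_2^2\lesssim m$, $\Lambda(u_0)\lesssim\sqrt{\log n}$, and the sum of $u_0$ over any interval is $O(\sqrt{\ell\log n})$.
\item[(ii)] $B_j(y)^2\lesssim my$ for all $(j,y)\ne(0,n)$.
\item[(iii)] $\sum_{y<n}B_j(y)^2/y$ equals $n+O(\eta n)$ for $j=0$, and $2n+O(\eta n)$ for $j=1,2$.
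\end{enumerate}
\end{lemma}

\begin{proof}
Partition $[n]$ into intervals of lengths between $\ell$ and $2\ell$, and let $\Pi$ be the orthogonal projection that averages over each of these blocks. Hoeffding's inequality, with a union bound over $I$ and over a grid of mesh $n^{-2}$ for $\theta$, shows that $\mE\Lambda(u)$ and $\mE\Lambda(u-\Pi u)$ are $O(\sqrt{\log n})$. Also $\mE\|\Pi u\|_2^2\le n/\ell=o(m)$. So for a suitable $C$ the closed convex set
$$
\cC=\{z:\Lambda(z-\Pi z)\le C\sqrt{\log n},\ \|\Pi z\|_2^2\le m\}
$$
has probability at least $\frac12$. By \eqref{eq:T1}, outside an event of probability $2e^{-m/16}$ there is $z\in\cC$ with $\|u-z\|_2^2\le m$. Take $u_0=z-\Pi z$. It sums to zero on every block, and (i) follows.

For $(j,y)\ne(0,n)$, the variable $B_j(y)$ has mean $0$ or $1$. It depends on at most $2y$ signs, each of which changes it by at most $4$. The bounded differences inequality and a union bound give (ii).

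For (iii), apply \eqref{eq:T2} in the space of sequences on $[n-1]$ with the norm $\|\cdot\|_*$, to the maps
$$
\Gamma_0(v,w)=\tfrac12(v\star\tilde w+\tilde v\star w),\qquad\Gamma_1(v,w)=v\star w-\sum_{x\le n/2}v(x)w(x)e_{2x-1}.
$$
In both cases $a\lesssim1$ by \eqref{eq:hardy}, and $b\lesssim\log n$ by \eqref{eq:conv}. The products $u(x)u(x')$ with $x<x'$ are orthonormal, so
$$
\mE\|\Gamma_0(u,u)\|_*^2=n-1,\qquad\mE\|\Gamma_1(u,u)\|_*^2=\sum_{y<n}\frac{4\lfloor y/2\rfloor}y=2n+O(\log n).
$$
Integrating \eqref{eq:T2} shows that the medians are $\sqrt n+O(\log n)$ and $\sqrt{2n}+O(\log n)$. Now take $r=m$. On $[n-1]$ we have $B_0=\Gamma_0(u,u)$ and $\|B_1-\Gamma_1(u,u)\|_*\lesssim\sqrt{\log n}$, and $B_2$ has the same law as $B_1$. This gives (iii).
\end{proof}

\subsection{The proportion and the limit law}

\begin{prop}\label{prop:main}
There is an absolute $c>0$ such that, for each fixed $0<\eta<1$ and all large $n$, a uniformly chosen $A\subset[n]$ satisfies
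$$
-n\Delta(A)=\big(1+O(\eta^{1/4})\big)\Big(2-2\log2+\frac{2\cD(Q)}n\Big)
$$
with probability at least $1-e^{-c\eta\sqrt n}$.
\end{prop}

\begin{proof}
We work on the event of Lemma~\ref{lem:good}. Let $N=\cD(Q)+n$, and note that $m\sqrt N\le\eta N$. Let $p_i,q_i$ be the even and odd parts of $u_i$ for $i=0,1$. By (i), $P_0^2+Q_0^2\lesssim\min\{y,\ell\}\log n$, whence
\begin{equation}\label{eq:b0}
\|P_0\|_*+\|Q_0\|_*+\|Q_0^2/y\|_2+\cE(Q_0)^{1/2}\lesssim n^{1/3}\log n.
\end{equation}
Since $\cE^{1/2}$ is a norm, Lemma~\ref{lem:quad} gives $\cE(Q_1)\lesssim N$. Parts (a) and (b) of Lemma~\ref{lem:hardy}, together with \eqref{eq:b0}, then give
\begin{equation}\label{eq:b1}
\|Q\|_*+\|Q_1\|_*\lesssim\sqrt N\log n,\qquad\|Q^2/y\|_2+\|(q_1\star Q_1)/y\|_2\lesssim\sqrt{mN}.
\end{equation}
From (i) and Hardy's inequality we also have
\begin{equation}\label{eq:b2}
P^2+Q^2\lesssim my,\qquad\|P/y\|_2^2+\|Q/y\|_2^2\lesssim m,\qquad\sum_yP^4/y^3\lesssim m^2.
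\end{equation}
Finally, $4\,q\star q=B_1+B_2-2B_0$ and $4\,p\star q=B_1-B_2$. So (iii) and $|B_j(n)|\le n$ give
\begin{equation}\label{eq:b3}
\|q\star q\|_*+\|p\star q\|_*\lesssim\sqrt n.
\end{equation}

\emph{Step 1: expansion.} We have $R_j/y-1=\alpha+\beta_j$, where
$$
\alpha=\frac{2P}y,\qquad\beta_0=\frac{B_0}y,\qquad\beta_1=\frac{B_1+2Q}y,\qquad\beta_2=\frac{B_2-2Q}y.
$$
At $y=n$ we have $\beta_0=1$, while $\alpha,\beta_1,\beta_2$ are $o(1)$. That term of \eqref{eq:F} therefore contributes $(2\log2-1+o(1))n$.

For the other terms, define $\phi_0(\alpha)=\phi(\alpha)$ and $\phi_1(\alpha)=\log(1+\alpha)$ if $|\alpha|\le\frac12$, and let both be $0$ otherwise. For $|\alpha|,|\beta|\le3$ with $\alpha+\beta\ge-1$, we have $\phi_1(\alpha)=\alpha+O(\alpha^2)$ and
\begin{equation}\label{eq:taylor}
\phi(\alpha+\beta)=\phi_0(\alpha)+\phi_1(\alpha)\beta+\tfrac12\beta^2+O(\alpha^4+|\alpha|\beta^2+|\beta|^3).
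\end{equation}
This is Taylor's formula when $|\alpha|\le\frac12$ and $|\beta|\le\frac14$. Otherwise all terms are bounded and $\alpha^4+|\beta|^3\ge\frac1{64}$.

Insert \eqref{eq:taylor} into the terms $y<n$ of \eqref{eq:F}. The terms $\phi_0$ cancel. By \eqref{eq:b2}, \eqref{eq:b3} and Cauchy--Schwarz, the terms linear in $\beta$ sum to
$$
-4\sum_{y<n}\phi_1(\alpha)\,(q\star q)=-8T_1+O(m\sqrt n),\qquad T_1:=\sum_{y<n}\frac{(q\star q)P}y.
$$
By (iii) and $Q(n)=0$, the quadratic terms sum to
$$
-n+O(\eta n)-4\|Q\|_*^2-8T_2,\qquad T_2:=\langle p\star q,Q\rangle.
$$
Let $B=\max_j|B_j|$. Since $BQ^2\le B^3+|Q|^3$, the remainder is at most a constant times
$$
\sum_{y<n}\frac{P^4}{y^3}+\sum_{y<n}\frac{(|P|+|Q|)Q^2}{y^2}+\sum_{y<n}\frac{(|P|+|Q|+B)B^2}{y^2}.
$$
The first two sums are $O(m^2)$ and $O(m\sqrt N)$, by \eqref{eq:b1} and \eqref{eq:b2}. In the third, each term is at most $3y$, so the range $y\le\sqrt{\eta n}$ contributes $O(\eta n)$. For larger $y$ we have $(|P|+|Q|+B)/y\lesssim\sqrt{m/y}\le\eta^{1/4}$, so by (iii) the rest is $O(\eta^{1/4}n)$.

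Collecting terms and applying Lemma~\ref{lem:quad}, we arrive at
\begin{equation}\label{eq:almost}
F=-(2-2\log2)n-2\cD(Q)-8T_1-8T_2+O(\eta^{1/4}N).
\end{equation}

\emph{Step 2: the term $T_1$.} By \eqref{eq:b0} and \eqref{eq:b3}, replacing $P$ by $P_1$ changes $T_1$ by $o(n)$. Next, $\sum_{y<n}q\star q=-\frac12(q\star q)(n)=O(n)$ and $P_1(n)=O(\sqrt{mn})$. So we may subtract $P_1(n)/n$ from $P_1(y)/y$, at a further cost of $o(n)$. Lemma~\ref{lem:hardy}(d) now gives
$$
|T_1|\lesssim\sqrt m\,\|(q\star Q)/y\|_2+o(n).
$$
Since $q_1\star Q_0=q_0\star Q_1$, we have $q\star Q=q_1\star Q_1+q_0\star(Q+Q_1)$. By \eqref{eq:conv} and \eqref{eq:b1},
$$
\|(q\star Q)/y\|_2\lesssim\sqrt{mN}+\sqrt N\log^{3/2}n.
$$
Hence $T_1=O(\eta N)$.

\emph{Step 3: the term $T_2$.} We split $T_2$ into four parts:
\begin{align*}
|\langle p\star q,Q_0\rangle|&\lesssim n^{5/6}\log n,\\
|\langle p_1\star q_1,Q_1\rangle|&\lesssim m\sqrt N+\sqrt{m/n}\,N\log^2n,\\
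|\langle p_0\star q_1+q_0\star p_1,Q_1\rangle|&\lesssim\sqrt{mN}\log^2n,\\
|\langle p_0\star q_0,Q_1\rangle|&\lesssim\sqrt m\,\|(p_0\star Q_0)/y\|_2\lesssim\sqrt m\,n^{1/3}\log^{3/2}n.
\end{align*}
The first line uses \eqref{eq:b0} and \eqref{eq:b3}. The second uses Lemma~\ref{lem:hardy}(c) and \eqref{eq:b1}. The third uses \eqref{eq:conv} and \eqref{eq:b1}. The fourth uses Lemma~\ref{lem:hardy}(d) with $Q_1(n)=0$, followed by \eqref{eq:conv} and \eqref{eq:b0}. Apart from $m\sqrt N$, all these bounds are $o(N)$. So $T_2=O(\eta N)$.

Since $4|A|^2=(n+P(n))^2=(1+o(1))n^2$, the proposition follows from \eqref{eq:almost}.
\end{proof}

\begin{thm}\label{thm:int}
There are constants $0<c<C$ such that, for all large $n$, the proportion of subsets of $[n]$ that are entropy-MSTD lies between $e^{-C\sqrt n}$ and $e^{-c\sqrt n}$.
\end{thm}

\begin{proof}
The lower bound is Proposition~\ref{prop:lower}. For the upper bound, choose $\eta$ in Proposition~\ref{prop:main} so small that the factor $1+O(\eta^{1/4})$ is positive, and use $\cD(Q)\ge0$.
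\end{proof}

\begin{thm}\label{thm:law}
Let $A$ be a uniformly chosen subset of $[n]$, let $\mathsf B$ be a standard Brownian motion, and put $x^*=\min\{x,1-x\}$. As $n\to\infty$, the variable $-n\Delta(A)$ converges in distribution to
$$
2-2\log2+\iint_{\substack{x,y>0\\x+y<1}}\frac{(\mathsf B(x^*)-\mathsf B(y^*))^2}{(x+y)^2}\,dx\,dy.
$$
\end{thm}

\begin{proof}
Since $\eta$ is arbitrary in Proposition~\ref{prop:main}, it suffices to show that $2\cD(Q)/n$ converges in distribution to the integral. The variables $q(x)$ with $x\le n/2$ are i.i.d.\ with mean $0$ and variance $\frac12$, and $Q(n-x)=Q(x)$. By Donsker's theorem, $\sqrt{2/n}\,Q(\lceil nx\rceil)$ converges as a process to $\mathsf B(x^*)$. This handles the terms of $\cD(Q)$ with $x+y\ge\delta n$, for any fixed $\delta>0$. As $\mE(Q(x)-Q(y))^2\le x+y$, the remaining terms contribute $O(\delta)$ to $\mE\cD(Q)/n$, and the same bound holds for the corresponding part of the integral. Let $\delta\to0$.
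\end{proof}

\begin{remark}
The integral in Theorem~\ref{thm:law} has expectation $\iint|x^*-y^*|(x+y)^{-2}\,dx\,dy=2\log2-1$. The limit law therefore has mean exactly $1$.
\end{remark}

\begin{remark}
We have not determined a sharp constant in Theorem~\ref{thm:int}, nor have we evaluated $K_n$ in closed form when $4\nmid n$. For large primes $n$, Lemma~\ref{lem:K} places $K_n$ between $\frac{27}{256}$ and $\frac29$, and we know of no function that improves on the lower bound.
\end{remark}

\end{document}
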